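\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Hidden Convexity of Grover-Compatible Circuits:\\ Global Optimization of the Diffusion Angles\\ after Constant-Factor Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Grover-compatible circuit alternates oracle gates with diffusion gates, which are phase gates on the initial state. We study the optimization of the diffusion angles for a fixed sequence of oracle gates. Each oracle gate is either a phase gate of a projector or a unitary, available with its inverse, that keeps the initial state with probability at least $1/2$. The gates need not commute. We prove that the problem has a hidden convexity once each oracle gate is replaced by an explicit block of nine oracle calls. At every depth, in every dimension and for every target state, the maximal overlap equals the value of a convex program, and the fidelity has no spurious valleys. After a barrier term is added to the overlap, every second-order stationary point is a global maximizer. From an explicit starting point, a local method with exact derivatives comes within $\varepsilon$ of the optimal fidelity in a number of steps polynomial in the depth and $1/\varepsilon$, independently of the dimension. We apply the theorem to eigenstate preparation, to search with noncommuting oracles, and to the expected value of an integer cost function.
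\end{abstract}

\section{Introduction}\label{sec:intro}

Grover's algorithm can be derived as a Riemannian gradient method whose steps are products of oracle and diffusion gates \cite{lai}. This viewpoint is the main case study of Li, Lai, An, Hu and Wen \cite{li}. With one projector oracle, the state stays in a plane, the gate angles are classically computable, and a local Polyak--{\L}ojasiewicz (PL) inequality gives convergence to the optimum. For several oracles, \cite{li} reports convergence and a $\sqrt N$ scaling in experiments, while its analysis gives only stationarity. Nonprojector observables and noncommuting terms are left open there. The underlying question is whether local optimization can find a globally optimal circuit once the state leaves the Grover plane.

For general variational circuits it cannot. Training is NP-hard \cite{bittel}, and broad families of shallow circuits have many poor local optima \cite{anschuetz}. The positive results known to us need one of three kinds of hypothesis. The circuit is overparameterized or locally surjective onto a group of unitaries \cite{rabitz,you,wiedmann}, or the number of independent parameters is constant \cite{sakos}, or the system is as small as a single qubit \cite{pechen}. In larger systems traps can occur \cite{fouquieres}. For the quantum approximate optimization algorithm (QAOA) with a Grover mixer \cite{bartschi}, Bakalov and Grantcharov \cite{bakalov} bound the loss variance from below at every depth. Such a bound does not control local optima.

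Another line of work designs the circuits by hand. Ground-state preparation with ancillas and controlled evolutions is solved nearly optimally in \cite{lin}, and with optimal worst-case query complexity in \cite{jeffery,chen}. The adiabatic algorithm of \cite{braida} uses a rank-one driver and needs the position of an avoided crossing. Intersection search with individual oracles is studied in \cite{dong}.

We show that a constant-factor enlargement of a Grover-compatible circuit makes its diffusion angles globally optimizable. Throughout, the oracle gates are fixed and satisfy the condition of Section~\ref{sec:pre}, and each is padded to nine oracle calls. The contributions are the following.

\begin{enumerate}
\item \textbf{Hidden convexity at every depth.} For every target, the optimal overlap of the padded circuit is the value of a convex program, and the fidelity has no spurious valleys. All second-order stationary points of a barrier-regularized overlap are global maximizers (Theorem~\ref{thm:main}). We assume no controllability, local surjectivity, genericity or spectral gap, and the target need not be reachable.

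\item \textbf{Dimension-free iteration complexity.} The regularized overlap satisfies a second-order analogue of the PL inequality on a superlevel set that contains an explicit starting point. With exact derivatives, gradient and curvature steps reach accuracy $\varepsilon$ in $\operatorname{poly}(K/\varepsilon)$ iterations for $K$ oracle gates (Theorem~\ref{thm:rate}).

\item \textbf{Instance-optimal eigenstate preparation.} For every Hamiltonian $0\preceq H\preceq I$, the optimal fidelity with $K$ padded copies of $e^{iH}$ is at least $(1+\pi T/K)^{-2}$ times that of any competitor with evolution time $T$. The competitor has one system register and may use ancillas, controlled evolutions and any number of controlled diffusions (Theorem~\ref{thm:instance}).

\item \textbf{Multi-oracle search.} For $r$ possibly noncommuting projectors with overlap $\gamma$ and gap $\Delta$, the optimal success probability is at least $1-\varepsilon$ at depth $O(r\Delta^{-1}(\gamma^{-1}+\log(1/\varepsilon)))$ (Theorem~\ref{thm:multi}). For a cost function on $N$ items with values in $\{0,\dots,r\}$ and the uniform initial state, the expected cost has no spurious valleys and attains the exact optimum with $O(r\sqrt N)$ cost layers (Theorem~\ref{thm:average}).
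\end{enumerate}

Several ideas come from earlier work. Deducing optimality for a convex problem from second-order conditions of a parameterization follows \cite{boumal,levin}, and spurious valleys are studied in \cite{venturi}. Query algorithms with unrestricted workspace have a semidefinite description \cite{barnum}; our circuits have no workspace. Lemma~\ref{lem:monotone}, the main new step, is a discrete counterpart of Kelley's condition for singular controls \cite{kelley}. Its proof begins with a version of the fact that critical configurations of a polygonal linkage are cyclic \cite{panina}.

Section~\ref{sec:pre} defines the circuits and their relaxation. Section~\ref{sec:block} analyzes one block, and Section~\ref{sec:global} proves the global results. The applications are in Section~\ref{sec:apps}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries for Grover-compatible circuits}\label{sec:pre}

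The initial state is a unit vector $\psi\in\C^N$. We write $P=\psi\psi^\dagger$ and $P^\perp=I-P$, so the diffusion gates are $e^{i\theta P}$. Inner products are linear in the second argument, and gradients on $\C^N$ refer to $\re\ip{\cdot}{\cdot}$. For unit vectors, $d(u,v)=\arccos|\ip uv|$ is the Fubini--Study distance.

\textbf{Padded circuits.}
A \emph{schedule} is a list of oracle gates $U_1,\dots,U_K$, each of one of the two kinds below. Each gate $U$ is replaced by a \emph{block} of eight fixed unitaries, which contains nine oracle calls.
\begin{itemize}
\item \emph{Split block.} Here $U=e^{itH}$, where $H$ is an orthogonal projector and $|t|\le\pi$. We set
\[
G_1=\dots=G_7=e^{itH/9},\qquad G_8=e^{2itH/9}.
\]
\item \emph{Echo block.} Here $U$ is any unitary with $|\ip{\psi}{U\psi}|^2\ge1/2$. We set
\[
G_1=G_3=G_5=G_7=U,\qquad G_2=G_4=G_6=U^\dagger,\qquad G_8=Ue^{i\pi P}U^\dagger .
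\]
\end{itemize}
The second kind includes $e^{iH}$ whenever the spectrum of the Hermitian matrix $H$ lies in an interval of length $\pi/2$. Concatenating the blocks gives $G_1,\dots,G_n$ with $n=8K$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^{n+1}$, the padded circuit produces the states
\[
x_0=e^{i\theta_0P}\psi,\qquad x_l=e^{i\theta_lP}G_lx_{l-1}\quad(1\le l\le n).
\]
The \emph{return amplitudes} are $\beta_k=\ip{\psi}{x_{8k}}$ for $0\le k\le K$. We call $\theta$ \emph{regular} if none of them vanishes. For a unit target $\tau$, the fidelity and the regularized overlap are
\begin{equation}\label{eq:objectives}
F(\theta)=|\ip{\tau}{x_n}|^2,\qquad
J_\eta(\theta)=\re\ip{\tau}{x_n}-\eta\sum_{k=1}^K|\beta_k|^{-2}.
\end{equation}
The function $J_\eta$ is defined at regular points.

\textbf{Stationary points and valleys.}
For a smooth function $h$, put
\[
\zeta_h(\theta)=\max\{\|\nabla h(\theta)\|,\ \lambda_{\max}(\nabla^2h(\theta))\}.
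\]
A point is \emph{second-order stationary} if $\zeta_h(\theta)=0$. Every local maximizer has this property. We say that $h$ has \emph{no spurious valleys} if every connected component of every set $\{h>\rho\}$ contains a global maximizer.

\textbf{The convex relaxation.}
A diffusion gate adds a multiple of $\psi$ to the state and preserves the norm. Hence every trajectory $(x_0,\dots,x_n)$ lies in the compact convex set
\[
\cC=\cC(G_1,\dots,G_n)=\bigl\{(z_0,\dots,z_n):\ z_0\in\C\psi,\ \ z_l-G_lz_{l-1}\in\C\psi,\ \ \|z_l\|\le1\ \text{for all }l\bigr\}.
\]
We call $z_n$ an \emph{endpoint} of $\cC$ and define
\begin{equation}\label{eq:socp}
a^*=\max_{z\in\cC}\ \re\ip{\tau}{z_n}.
\end{equation}
This is a second-order cone program in $n+1$ complex variables. The set of endpoints is invariant under multiplication by phases, so $F\le(a^*)^2$. It also does not change when the gates are multiplied by phases.

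A \emph{controlled diffusion} is a gate $P\otimes V+P^\perp\otimes V'$, where $V$ and $V'$ are unitaries on an ancilla of any finite dimension.

\begin{lemma}\label{lem:relax}
Every endpoint of $\cC(U_1,\dots,U_K)$ is an endpoint of $\cC(G_1,\dots,G_n)$. Moreover, suppose that a circuit starts in a product state with first factor $\psi$ and interleaves $U_1\otimes I,\dots,U_K\otimes I$ with controlled diffusions. Then it leaves the system in the state $\tau$ with probability at most $(a^*)^2$.
\end{lemma}

\begin{proof}
Set the seven inner angles of a block to zero, except for $\theta_6=\pi$ in an echo block. The block then multiplies to $U$, which proves the first claim.

For the second claim, factor $I\otimes V'$ out of each controlled diffusion and move these factors to the end of the circuit. We may thus assume $V'=I$. Let $X_0,\dots,X_K$ be the joint states after the controlled diffusions. For every unit ancilla vector $\omega$, the vectors $(I\otimes\omega^\dagger)X_k$ form an element of $\cC(U_1,\dots,U_K)$. Hence $\re\ip{\tau\otimes\omega}{X_K}\le a^*$, and we maximize over $\omega$.
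\end{proof}

\section{Second-order stationarity in one block}\label{sec:block}

\subsection{A block as a chain in a plane}

Fix a block and number its angles $\theta_0,\dots,\theta_8$, where $\theta_0$ is shared with the preceding block. Put
\[
W_0=I,\qquad W_l=e^{i\theta_lP}G_lW_{l-1},\qquad v_l=W_l^\dagger\psi,\qquad P_l=v_lv_l^\dagger .
\]
If $\epsilon_l$ is added to each $\theta_l$, the output of the block becomes
\begin{equation}\label{eq:frame}
W_8\,e^{i\epsilon_8P_8}\cdots e^{i\epsilon_0P_0}x_0 .
\end{equation}
We call unit vectors $v_0,\dots,v_8$ an \emph{admissible chain} if they span a space of dimension at most two and, for some $\ell$ and $L$,
\begin{equation}\label{eq:chain}
d(v_{l-1},v_l)=\ell\quad(1\le l\le7),\qquad d(v_7,v_8)=L,\qquad \sqrt2\sin\ell\le\sin L\le2\sin\ell .
\end{equation}

\begin{lemma}\label{lem:chain}
For both kinds of block and all angles, $v_0,\dots,v_8$ is an admissible chain. There is a point $\theta^{\rm start}$, obtained from a two-dimensional calculation in each block, at which $|\beta_k|=1$ for all $k$. The regular points are dense.
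\end{lemma}

\begin{proof}
We have $d(v_{l-1},v_l)=d(\psi,G_l\psi)$. In a split block all gates preserve $\operatorname{span}\{\psi,H\psi\}$. With $q=\ip{\psi}{H\psi}$,
\[
\sin d(\psi,e^{isH}\psi)=2\sqrt{q(1-q)}\,|\sin(s/2)|,
\]
so $\sin L=2\cos(t/18)\sin\ell$.

In an echo block let $S=\operatorname{span}\{\psi,U^\dagger\psi\}$. Both $S$ and $US$ contain $\psi$, so diffusion gates preserve them. Thus $W_lS\in\{S,US\}$, which gives $v_l\in S$. Also $\ell\le\pi/4$ and $\ip{\psi}{G_8\psi}=1-2\cos^2\ell$, so $L=2\ell$. This proves \eqref{eq:chain} in both cases. In both cases $L\le2\ell\le\pi/2$, by the triangle inequality in the first.

Changing $\theta_l$ fixes the lines through $v_0,\dots,v_l$ and rotates $v_{l+1}$ about $v_l$ on the Bloch sphere of the plane. In particular, for $1\le l\le6$ it lets $d(v_{l-1},v_{l+1})$ take every value in $[0,2\ell]$. Choose the angles in increasing order of index, using $\theta_1,\theta_2,\theta_4,\theta_6,\theta_7$ to obtain
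\[
d(v_0,v_2)=\ell,\quad v_3\parallel v_0,\quad v_5\parallel v_3,\quad d(v_5,v_7)=L,\quad v_8\parallel v_5 .
\]
Then $W_8\psi\in\C\psi$. Doing this in every block gives $\theta^{\rm start}$. Each $\beta_k$ is therefore a nonzero trigonometric polynomial in $\theta$, which implies density.
\end{proof}

\subsection{Monotonicity of the multipliers}

For an admissible chain and vectors $x,p$, define
\begin{equation}\label{eq:h}
h(\epsilon)=\re\ip{p}{e^{i\epsilon_8P_8}\cdots e^{i\epsilon_0P_0}x},\qquad b_l=\ip{v_l}{x},\qquad c_l=\ip{v_l}{p}.
\end{equation}
The differences $\mu_{l-1}-\mu_l$ in the next lemma will be the Lagrange multipliers of the norm constraints in $\cC$. The lemma says that they have the correct sign.

\begin{lemma}[Monotone multipliers]\label{lem:monotone}
If $\zeta_h(0)=0$ and $b_0b_8\ne0$, then there are real numbers $\mu_0\ge\mu_1\ge\dots\ge\mu_8$ with $c_l=\mu_lb_l$ for all $l$.
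\end{lemma}

\begin{proof}
Differentiating \eqref{eq:h}, we see that every $\bar c_lb_l$ is real and that the symmetric matrix
\[
M_{jl}=\re\bigl(\bar c_l\ip{v_l}{v_j}b_j\bigr)\qquad(j\le l)
\]
is positive semidefinite. Replace $x$ and $p$ by their projections onto $S=\operatorname{span}\{v_l\}$. If $p=\mu x$, then $\mu$ is real because $b_0\ne0$, and we are done. Assume therefore that $x,p$ is a basis of $S$. In particular $\ell>0$.

\emph{Step 1: real coordinates.}
The set $\mathcal R=\{v\in S:\ip vx\in\mathbb R,\ \ip vp\in\mathbb R\}$ is a real plane that spans $S$ over $\C$. Since $\bar c_lb_l$ is real, we can multiply each $v_l$ by a phase so that $v_l\in\mathcal R$. Choose a basis $e_1,e_2$ of $\mathcal R$, orthonormal for $\re\ip\cdot\cdot$, with $\ip{e_1}{x}=0$. Write $v_l=\cos a_l\,e_1+\sin a_l\,e_2$. Divide $x$ and $p$ by the real number $\ip{e_2}{x}$. For a suitable sign of $e_1$ we then have
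\[
b_l=\sin a_l,\qquad c_l=A\sin a_l+B\cos a_l,\qquad M_{jl}=c_lb_j\cos(a_l-a_j)\quad(j\le l),
\]
with $A\in\mathbb R$ and $B>0$. Taking determinants in an orthonormal basis of $S$ gives
\[
\sin d(v_j,v_l)=|\det(v_j,v_l)|=|\det(e_1,e_2)|\,|\sin(a_l-a_j)| .
\]
A sign change of $v_l$ shifts $a_l$ by $\pi$. By \eqref{eq:chain} we may therefore assume that, for some $\alpha\in(0,\pi/4]$,
\begin{equation}\label{eq:steps}
a_l-a_{l-1}=\pm\alpha\quad(1\le l\le7),\qquad |\sin(a_8-a_7)|\le2\sin\alpha .
\end{equation}

If $b_l=0$ for some $1\le l\le7$, then $M_{ll}=0$ and $|M_{l-1,l}|=B\sin\alpha\cos\alpha\ne0$. This contradicts $M\succeq0$. So we can put $\mu_l=c_l/b_l=A+B\cot a_l$ for all $l$, and
\begin{equation}\label{eq:mu}
\mu_j-\mu_l=\frac{B\sin(a_l-a_j)}{\sin a_j\sin a_l}.
\end{equation}
The matrix $\widetilde M_{jl}=M_{jl}/(b_jb_l)=\mu_{\max(j,l)}\cos(a_l-a_j)$ is positive semidefinite.

\emph{Step 2: an inequality for triples.}
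Let $u_l=(\cos a_l,\sin a_l)$. If a real vector $w$ is supported on three indices $j<k<l$, then
\[
w^{T}\widetilde Mw=(\mu_j-\mu_k)\|w_ju_j\|^2+(\mu_k-\mu_l)\|w_ju_j+w_ku_k\|^2+\mu_l\|w_ju_j+w_ku_k+w_lu_l\|^2 .
\]
The last sum vanishes for $(w_j,w_k,w_l)=(\sin(a_l-a_k),\sin(a_j-a_l),\sin(a_k-a_j))$. Hence
\begin{equation}\label{eq:triple}
(\mu_j-\mu_k)\sin^2(a_l-a_k)+(\mu_k-\mu_l)\sin^2(a_k-a_j)\ge0 .
\end{equation}

\emph{Step 3: the seven short links.}
Suppose that $a_{l+1}=a_{l-1}$ for some $1\le l\le6$. Let $w_{l-1}=1$, $w_{l+1}=-1$, and let all other entries be zero. Then $w^T\widetilde Mw=\mu_{l-1}-\mu_{l+1}=0$, whereas $(\widetilde Mw)_l=(\mu_l-\mu_{l+1})\cos\alpha\ne0$. This is impossible for a positive semidefinite matrix. Thus $a_l=a_0+l\sigma\alpha$ for $l\le7$, with a single sign $\sigma$.

Apply \eqref{eq:triple} to $(l-1,l,l+1)$. It gives $\mu_{l-1}\ge\mu_{l+1}$, so by \eqref{eq:mu},
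\[
\sigma\sin a_{l-1}\sin a_{l+1}>0\qquad(1\le l\le6).
\]
If $\sigma=-1$, the sine has two zeros strictly between $a_4$ and $a_0$, which is impossible because $4\alpha\le\pi$. So $\sigma=1$. Since $2\alpha<\pi$, the sine then has no zero in any $[a_{l-1},a_{l+1}]$. After a common shift by a multiple of $\pi$,
\[
0<a_0<a_1<\dots<a_7<\pi .
\]
Consequently $\mu_0>\dots>\mu_7$ and $7\alpha<a_7<\pi$.

\emph{Step 4: the long link.}
Take $a_8\in(0,\pi)$ and suppose that $\mu_8>\mu_7$. Then $y=a_7-a_8$ lies in $(0,a_7)$. By \eqref{eq:mu}, inequality \eqref{eq:triple} for $(4,7,8)$ becomes
\[
\sin y\,\sin(a_7-y)\ge\sin3\alpha\,\sin(a_7-3\alpha).
\]
The function $\sin t\sin(a_7-t)=\tfrac12(\cos(a_7-2t)-\cos a_7)$ is symmetric about $a_7/2$ and strictly increasing on $[0,a_7/2]$. As $3\alpha<a_7/2$, we get $3\alpha\le y\le a_7-3\alpha<\pi-3\alpha$. Since $\alpha<\pi/6$,
\[
\sin y\ge\sin3\alpha=\sin\alpha\,(3-4\sin^2\alpha)>2\sin\alpha .
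\]
This contradicts \eqref{eq:steps}, so $\mu_7\ge\mu_8$.
\end{proof}

\subsection{A stable optimality certificate}

We use the {\L}ojasiewicz inequality in the following form \cite[Corollary~2.6.7]{bcr}. If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^m\le C|f|$ for some integer $m\ge1$ and some constant $C$. We apply it to one fixed set, so its constants are absolute.

\begin{prop}[Block inequality]\label{prop:block}
There are absolute constants $C_0$ and $\kappa\in(0,1]$ with the following property. In \eqref{eq:h}, let $\|x\|=1$, $b_0b_8\neq0$ and $R\ge\max\{1,\|p\|\}$. Put
\[
r_l=(I-P_l)\bigl(p-\re(c_l/b_l)\,x\bigr)\qquad(l=0,8).
\]
If $z_0,\dots,z_8$ lie in the unit ball and $z_l-z_{l-1}\in\C v_l$ for $1\le l\le8$, then
\[
\Xi:=\re\ip{r_8}{z_8-x}-\re\ip{r_0}{z_0-x}\le C_0R\,|b_0b_8|^{-2}\,\zeta_h(0)^\kappa .
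\]
\end{prop}

\begin{proof}
First let $\zeta_h(0)=0$. With the numbers of Lemma~\ref{lem:monotone}, put $r_l=p-\mu_lx$ for all $l$. Then $r_l\perp v_l$, so this agrees with the definition for $l=0,8$. Moreover,
\begin{align*}
\re\ip{r_l}{z_l-x}&=\re\ip{r_l}{z_{l-1}-x}\\
&=\re\ip{r_{l-1}}{z_{l-1}-x}+(\mu_{l-1}-\mu_l)\bigl(\re\ip{x}{z_{l-1}}-1\bigr).
\end{align*}
The last term is nonpositive, and summation gives $\Xi\le0$.

In general, $\Xi$ and $\zeta_h(0)$ are positively homogeneous in $p$, so it suffices to treat $\|p\|\le1$. All the vectors lie in the span of the chain, $x$, $p$ and $z_0$. We may therefore assume that they lie in $\C^5$. If we drop the condition $b_0b_8\ne0$, the possible data $(v_0,\dots,v_8,x,p,z_0,\dots,z_8)$ form a fixed compact semialgebraic set. On this set $\zeta_h(0)$ is continuous and semialgebraic.

Since $|b_l|^2\re(c_l/b_l)=\re(c_l\bar b_l)$, the expression $|b_0b_8|^2\Xi$ extends to a real polynomial in the data that vanishes when $b_0b_8=0$. By the first paragraph, its positive part vanishes wherever $\zeta_h(0)$ does. The {\L}ojasiewicz inequality now gives the claim.
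\end{proof}

\section{From local to global optimality}\label{sec:global}

\subsection{Summing the block inequalities}

Let $\phi(z)=(1-\|P^\perp z\|^2)^{-1}$ if $\|P^\perp z\|<1$, and $\phi(z)=+\infty$ otherwise. This function is convex, and $\phi(x_{8k})=|\beta_k|^{-2}$. Hence $J_\eta(\theta)$ is the value at the trajectory of the concave function
\[
\Phi_\eta(z)=\re\ip{\tau}{z_n}-\eta\sum_{k=1}^K\phi(z_{8k}).
\]
For $\eta=0$ the sum is omitted. Since $(1-s)\cC\subset\cC$, we have
\begin{equation}\label{eq:shrink}
\max_{\cC}\Phi_\eta\ge(1-s)\re\ip{\tau}{z_n}-\eta K/s\qquad(z\in\cC,\ 0<s\le1).
\end{equation}

\begin{prop}\label{prop:global}
\begin{enumerate}
\item[(a)] Let $\tau$ be any vector and let $\eta\ge0$. Every regular second-order stationary point of $J_\eta$ satisfies $J_\eta(\theta)=\max_\cC\Phi_\eta$.
\item[(b)] There is an absolute constant $C$ such that, if $\|\tau\|=1$, $0<\eta\le1/K$ and $J_\eta(\theta)\ge-2$, then
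\begin{equation}\label{eq:PL}
\max_\cC\Phi_\eta-J_\eta(\theta)\le C\eta^{-C}\,\zeta_{J_\eta}(\theta)^\kappa .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Fix a regular $\theta$ and some $z\in\cC$. Write $\zeta=\zeta_{J_\eta}(\theta)$, $\beta=\min_k|\beta_k|$ and $d_k=z_{8k}-x_{8k}$. Let $B_k$ be the unitary $W_8$ of block $k$, so that $x_{8k}=B_kx_{8k-8}$. Put $w_0=0$ and
\[
w_k=-\eta\nabla\phi(x_{8k})=-2\eta|\beta_k|^{-4}P^\perp x_{8k}\qquad(1\le k\le K).
\]
Define
\begin{gather*}
p_K=\tau+w_K,\qquad p_{k-1}=B_k^\dagger p_k+w_{k-1},\\
\nu_k=\re\bigl(\ip{\psi}{p_k}/\beta_k\bigr),\qquad q_k=P^\perp(p_k-\nu_kx_{8k}).
\end{gather*}

\emph{One block.}
Let only $\theta_{8k-8},\dots,\theta_{8k}$ vary. The moduli $|\beta_j|$ with $j<k$ do not change. So $J_\eta$ equals a constant plus a smooth function $g_k$ of $x_{8k}$, namely the overlap term plus the terms $-\eta\phi(x_{8j})$ with $j\ge k$. At the current point $\nabla g_k=p_k$. Let $\Lambda$ bound $\|\nabla^2g_k\|$ at the current point for all $k$.

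A curve $y(t)$ on the unit sphere satisfies $\re\ip{y}{\dot y}=0$ and $\re\ip{y}{\ddot y}=-\|\dot y\|^2$. If $y(0)=x_{8k}$, then at $t=0$,
\[
\frac{d}{dt}g_k(y)=\re\ip{p_k+\Lambda x_{8k}}{\dot y},\qquad
\frac{d^2}{dt^2}g_k(y)\ge\re\ip{p_k+\Lambda x_{8k}}{\ddot y}.
\]
By \eqref{eq:frame}, the function \eqref{eq:h} with $x=x_{8k-8}$ and $p=B_k^\dagger p_k+\Lambda x$ therefore satisfies $\zeta_h(0)\le\zeta$.

Apply Proposition~\ref{prop:block} to the vectors $W_l^\dagger z_{8k-8+l}$, whose successive differences lie in $\C v_l$. The term $\Lambda x$ cancels in $r_0$ and $r_8$. Since $w_{k-1}\perp\psi$, we find $r_0=q_{k-1}-w_{k-1}$ and $r_8=B_k^\dagger q_k$. With $R=1+\Lambda+\max_k\|p_k\|$, this gives
\[
\re\ip{q_k}{d_k}-\re\ip{q_{k-1}-w_{k-1}}{d_{k-1}}\le C_0R\beta^{-4}\zeta^\kappa .
\]
We sum over $k$ and use $q_0\perp d_0$ to obtain
\begin{equation}\label{eq:sum}
\re\ip{q_K}{d_K}+\sum_{k=1}^{K-1}\re\ip{w_k}{d_k}\le KC_0R\beta^{-4}\zeta^\kappa .
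\end{equation}

\emph{The last angle.}
Let $\omega=\overline{\ip{\psi}{p_K}}\beta_K$. As a function of the increment $\epsilon$ of $\theta_n$, the objective is $\re(e^{i\epsilon}\omega)$ plus a constant. Thus $|\im\omega|\le\zeta$ and $\re\omega\ge-\zeta$. It follows that
\[
p_K-q_K=\nu_Kx_n+\xi\psi,\qquad \nu_K\ge-\zeta/\beta^2,\qquad |\xi|\le\zeta/\beta .
\]
Since $-2\le\re\ip{x_n}{d_K}\le0$ and $\|d_K\|\le2$, we get $\re\ip{p_K-q_K}{d_K}\le4\zeta/\beta^2$.

\emph{Conclusion.}
By concavity and \eqref{eq:sum},
\[
\Phi_\eta(z)-J_\eta(\theta)\le\re\ip{p_K}{d_K}+\sum_{k=1}^{K-1}\re\ip{w_k}{d_k}\le KC_0R\beta^{-4}\zeta^\kappa+4\beta^{-2}\zeta .
\]
Taking $\zeta=0$ proves (a). In (b) we have $\beta^{-2}\le3/\eta$ and $K\le1/\eta$, so $\Lambda$ and $R$ can be bounded by fixed polynomials in $1/\eta$. This proves \eqref{eq:PL} for $\zeta\le1$. For $\zeta>1$ it holds because its left side is at most $3$.
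\end{proof}

\subsection{The global landscape}

The next lemma removes the barrier.

\begin{lemma}\label{lem:valley}
Let $A\succeq0$ and $g(\theta)=\ip{x_n}{Ax_n}$. Let $\Omega$ be a nonempty open set of angles with $\sup_{\partial\Omega}g<\sup_\Omega g$, where $\partial\Omega$ may be empty. Then $\sup_\Omega g$ is attained at a point of $\Omega$ whose output $x_n$ satisfies
\[
\ip{Ax_n}{x_n}=\max_{z\in\cC}\re\ip{Ax_n}{z_n}.
\]
\end{lemma}

\begin{proof}
For $\eta>0$, let $\theta^\eta$ maximize $g-\eta\sum_{k\ge1}|\beta_k|^{-2}$ over the regular points of $\overline\Omega$, and let $x^\eta$ be its output. Regular points are dense, so $g(\theta^\eta)\to\sup_\Omega g$ as $\eta\to0$. In particular $\theta^\eta\in\Omega$ for small $\eta$.

We have $\ip{x}{Ax}\ge2\re\ip{Ax^\eta}{x}-\ip{x^\eta}{Ax^\eta}$, with equality at $x=x^\eta$. Hence $\theta^\eta$ is a local maximizer of $J_\eta$ for $\tau=2Ax^\eta$. Proposition~\ref{prop:global}(a) and \eqref{eq:shrink} give
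\[
2\ip{Ax^\eta}{x^\eta}\ge2(1-s)\re\ip{Ax^\eta}{z_n}-\eta K/s\qquad(z\in\cC).
\]
Let $\eta\to0$ along a sequence for which $\theta^\eta$ converges, and then let $s\to0$. The limit point maximizes $g$ on $\overline\Omega$, so it lies in $\Omega$.
\end{proof}

\begin{theorem}[Hidden convexity]\label{thm:main}
Consider any circuit of $K$ split or echo blocks, in any dimension, and any unit target $\tau$.
\begin{enumerate}
\item[(i)] The relaxation \eqref{eq:socp} is exact, that is, $\max F=(a^*)^2$.
\item[(ii)] The fidelity $F$ has no spurious valleys. Every regular second-order stationary point of $F$ with $F>0$ is a global maximizer.
\item[(iii)] For $0<\eta\le1/K$, every second-order stationary point of $J_\eta$ is a global maximizer of $J_\eta$, and $\max J_\eta\ge a^*-2\sqrt{\eta K}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $J_\eta$ tends to $-\infty$ at nonregular points, so it attains its maximum. Part (iii) follows from Proposition~\ref{prop:global}(a) and from \eqref{eq:shrink} with $s=\sqrt{\eta K}$. Letting $\eta\to0$ gives (i).

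For (ii), let $\Omega$ be a component of $\{F>\rho\}$. We may assume $\rho\ge0$. Lemma~\ref{lem:valley} with $A=\tau\tau^\dagger$ gives a point of $\Omega$ at which $F=\sqrt F\,a^*$. Since $F>0$ there, it is a global maximizer.

Finally, let $\theta$ be a regular second-order stationary point of $F$, and put $\tau'=\tau\tau^\dagger x_n(\theta)$. The function $2\re\ip{\tau'}{x_n}-F(\theta)$ lies below $F$ and touches it at $\theta$. So $\theta$ is second-order stationary for this function too. Proposition~\ref{prop:global}(a) with $\eta=0$ again gives $F(\theta)=\sqrt{F(\theta)}\,a^*$.
\end{proof}

By Lemma~\ref{lem:relax}, the optimum in (i) is at least the fidelity of every circuit that uses the original schedule together with ancillas and controlled diffusions.

\subsection{Iteration complexity}

Inequality \eqref{eq:PL} takes the place of the PL inequality in \cite{lai,li}. We combine it with a standard argument for finding approximate second-order stationary points; compare \cite{nesterov}.

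\begin{theorem}[Dimension-free complexity]\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, let $0<\varepsilon<1$ and $\eta=\varepsilon^2/(64K)$. Start from any point with $J_\eta\ge-2$, for example $\theta^{\rm start}$. An ascent method that uses exact gradients and Hessians of $J_\eta$ finds a point with $F\ge\max F-\varepsilon$ in at most $C'(K/\varepsilon)^{C'}$ steps, where $C'$ is an absolute constant.
\end{theorem}

\begin{proof}
We have $J_\eta(\theta^{\rm start})\ge-1-\eta K\ge-2$. On $\{J_\eta\ge-3\}$ we have $|\beta_k|^{-2}\le4/\eta$, and every partial derivative of $x_l$ has norm at most one. So the first three derivatives of $J_\eta$ are bounded on this set by a fixed polynomial $L_\eta\ge1$ in $1/\eta$. A segment of length at most $1/L_\eta$ that starts in $\{J_\eta\ge-2\}$ stays in this set.

Put $\zeta_0=\min\{1,(\varepsilon\eta^C/(4C))^{1/\kappa}\}$. While $\zeta_{J_\eta}(\theta)>\zeta_0$, take a step of length $\zeta_0/L_\eta$. If the gradient has norm greater than $\zeta_0$, step along it. Otherwise step along a top eigenvector of the Hessian, with the sign that makes the directional derivative nonnegative. By Taylor's formula, each step raises $J_\eta$ by at least $\zeta_0^3/(3L_\eta^2)$. Since $J_\eta\le1$, the method stops after at most $9L_\eta^2/\zeta_0^3$ steps.

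At the final point, \eqref{eq:PL} and Theorem~\ref{thm:main}(iii) give $\re\ip{\tau}{x_n}\ge J_\eta\ge a^*-\varepsilon/2$. Hence $F\ge(a^*)^2-\varepsilon$.
\end{proof}

\section{Applications beyond the Grover plane}\label{sec:apps}

By Lemma~\ref{lem:relax} and Theorem~\ref{thm:main}, any point of $\cC(U_1,\dots,U_K)$ gives a lower bound on $\max F$. Such a point need not come from a unitary evolution, which makes it easy to construct.

\subsection{Nonprojector observables}

Let $0\preceq H\preceq I$ have an eigenvalue $\lambda$ with spectral projector $\Pi$. Assume $\gamma=\|\Pi\psi\|>0$, and let $\tau=\Pi\psi/\gamma$. A \emph{competitor} acts on one system register and an ancilla, and starts in a product state with first factor $\psi$. It applies controlled diffusions and gates $e^{iH\otimes Z}$, where $Z$ is any Hermitian matrix on the ancilla. Its \emph{evolution time} is the sum of the norms $\|Z\|$. It succeeds if the system is finally found in the range of $\Pi$. This class contains Grover-mixer QAOA with arbitrary angles. It also contains phase estimation, and filtering by controlled evolutions, followed by amplitude amplification.

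\begin{theorem}[Instance optimality]\label{thm:instance}
Use $K$ echo blocks with $U=e^{iH}$. If a competitor with evolution time $T$ succeeds with probability $p$, then
\[
\max F\ge\frac{p}{(1+\pi T/K)^2}.
\]
\end{theorem}

\begin{proof}
Put $D=H-\lambda I$, $f(t)=\min\{1,\pi/(K|t|)\}$ with $f(0)=1$, and $\sigma=\|f(D)\psi\|$. For $|t|\le1$ and $k\le K$ we have $|\sum_{s=0}^{k-1}e^{ist}|\le Kf(t)$. Hence the vectors
\[
z_k=\frac{e^{ik\lambda}}{K\sigma}\sum_{s=0}^{k-1}e^{isD}\psi
\]
form a point of $\cC(U,\dots,U)$. Since $|\ip{\tau}{z_K}|=\gamma/\sigma$, we get $a^*\ge\gamma/\sigma$.

At every moment the state of the competitor has the form
\[
X=\psi\otimes\omega+(D\otimes I)Y,
\]
where $\|Y\|$ is at most the evolution time used so far. Indeed, a controlled diffusion applies $I\otimes V'$ and adds a vector of the form $\psi\otimes\omega'$. Also $e^{iH\otimes Z}=(I\otimes e^{i\lambda Z})e^{iD\otimes Z}$, and $e^{iD\otimes Z}-I$ is the product of $D\otimes I$ and an operator of norm at most $\|Z\|$.

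Applying $\Pi\otimes I$ to the final state gives $\sqrt p=\gamma\|\omega\|$. Applying $f(D)\otimes I$ gives $\sigma\|\omega\|\le1+\pi T/K$. Thus $\sqrt p\le(1+\pi T/K)a^*$.
\end{proof}

\subsection{Noncommuting oracles}

\begin{lemma}\label{lem:gap}
Let $U$ be unitary, let $\Pi$ project onto $\ker(U-I)$, and suppose that all other eigenvalues of $U$ are at distance at least $\Delta>0$ from $1$. Let $\gamma=\|\Pi\psi\|>0$, $\tau=\Pi\psi/\gamma$ and $0<\varepsilon<1$. If
\[
K\ge\Bigl\lceil\frac{20}{\gamma\Delta}\Bigr\rceil+\frac4\Delta\Bigl\lceil\log_2\frac1\varepsilon\Bigr\rceil,
\]
then $\cC(U,\dots,U)$, with $K$ factors, has an endpoint with $|\ip{\tau}{z_K}|^2\ge1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $m=\lceil20/(\gamma\Delta)\rceil$. Put $\alpha_k=\sin^2(\pi k/(2m))$ for $0\le k\le m$, and extend this sequence by $0$ to the left and by $1$ to the right. Let $\delta_k=(\alpha_k-\alpha_{k-1})/\gamma$, so that $|\delta_{k+1}-\delta_k|\le\pi^2/(2\gamma m^2)$. Write
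\[
\sum_{s\le k}\delta_sU^{k-s}\psi=\alpha_k\tau+y_k,\qquad \Pi y_k=0 .
\]
With $\varphi=(I-\Pi)\psi$, summation by parts gives
\begin{equation}\label{eq:parts}
(I-U)y_k=-\sum_{s=0}^m(\delta_{s+1}-\delta_s)\,U^{\max(k-s,0)}\varphi .
\end{equation}

Let $S$ be the sum of $\lceil\log_2(1/\varepsilon)\rceil$ independent uniform variables on $\{0,\dots,\lceil4/\Delta\rceil-1\}$. At every eigenvalue of $U$ other than $1$, the generating function of one summand has modulus at most $1/2$. Thus $\|\E\,U^{-S}\varphi\|\le\varepsilon$, and consequently
\[
\|\E\,U^{\max(k-S-s,0)}\varphi\|\le\varepsilon+2\Pr(s>k-S).
\]
For every integer $j$, the number of $s\in\{0,\dots,m\}$ with $s>j$ is at most $2m\sqrt{1-\alpha_j}$. Put $\bar\alpha_k=\E\,\alpha_{k-S}$. By \eqref{eq:parts} and Jensen's inequality,
\[
\|\E\,y_{k-S}\|\le\frac{\pi^2}{2\gamma\Delta m^2}\bigl(2m\varepsilon+4m\sqrt{1-\bar\alpha_k}\bigr)\le\frac\varepsilon2+\sqrt{1-\bar\alpha_k}.
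\]
The vectors $z_k=(\bar\alpha_k\tau+\E\,y_{k-S})/(1+\varepsilon/2)$ therefore lie in the unit ball. They satisfy $z_0=0$ and $z_k-Uz_{k-1}\in\C\psi$. Finally $\bar\alpha_K=1$, and $(1+\varepsilon/2)^{-2}\ge1-\varepsilon$.
\end{proof}

\begin{theorem}[Multi-oracle search]\label{thm:multi}
Let $H_1,\dots,H_r$ be orthogonal projectors, and let $\Pi$ project onto the intersection of their ranges. Assume that $\gamma=\|\Pi\psi\|>0$ and
\[
\frac1r\sum_{j=1}^r(I-H_j)\succeq\Delta(I-\Pi),\qquad 0<\Delta\le1 .
\]
Let $0<\varepsilon<1$ and $\tau=\Pi\psi/\gamma$. Repeat the schedule $e^{-iH_1/r},\dots,e^{-iH_r/r}$ at least $\lceil60/(\gamma\Delta)\rceil+(12/\Delta)\lceil\log_2(1/\varepsilon)\rceil$ times, and use split blocks. Then $F$ equals the success probability $\|\Pi x_n\|^2$, and $\max F\ge1-\varepsilon$.
\end{theorem}

\begin{proof}
The oracle gates commute with $\Pi$ and are scalar on its range. So $\Pi x_l\in\C\tau$ for all $l$, and $F=\|\Pi x_n\|^2$.

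Let $Q_j=I-H_j$. Up to a phase, one repetition multiplies to $U=e^{iQ_r/r}\cdots e^{iQ_1/r}$, which is the identity on the range of $\Pi$. Let $y$ be a unit eigenvector of $U$ with $\Pi y=0$ and eigenvalue $\lambda$. Put $y_0=y$ and $y_j=e^{iQ_j/r}y_{j-1}$. Then
\[
Uy-y=(e^{i/r}-1)\sum_jQ_jy_{j-1},\qquad \|y_{j-1}-y\|\le\frac1r\sum_{k<j}\|Q_ky\| .
\]
Therefore
\[
\im\lambda\ge\sin\frac1r\sum_j\|Q_jy\|^2-\frac1{r^2}\sum_{k<j}\|Q_ky\|\,\|Q_jy\|
\ge\Bigl(r\sin\frac1r-\frac12\Bigr)\Delta\ge\frac\Delta3 .
\]
Apply Lemma~\ref{lem:gap} with $\Delta/3$. Its endpoint is also an endpoint for the schedule of individual gates, since we may add nothing to the state inside a repetition.
\end{proof}

\textbf{Example.}
Suppose that the $H_j$ mark subsets of $N$ items, that $M\ge1$ items lie in all the subsets, and that $\psi$ is uniform. Then $\gamma=\sqrt{M/N}$, and we can take $\Delta=1/r$. The circuit has $O(r^2(\sqrt{N/M}+\log(1/\varepsilon)))$ gates and uses no oracle for the intersection. The method of Theorem~\ref{thm:rate} finds angles with success probability at least $1-2\varepsilon$.

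\subsection{The average objective}

For the expected value of an observable, we rule out spurious valleys once the depth reaches the Grover scale.

\begin{theorem}[Integer observables]\label{thm:average}
Let $H$ be Hermitian with spectrum in $\{0,\dots,r\}$, where $r\ge1$, and with spectral projectors $\Pi_j$. Suppose that $\|\Pi_j\psi\|\ge\gamma>0$ whenever $\Pi_j\psi\ne0$, and let $j^*$ be the largest such $j$. Use $K\ge4r\lceil2\pi/\gamma\rceil$ echo blocks with $U=e^{i\pi H/(2r)}$. Then $E(\theta)=\ip{x_n}{Hx_n}$ has maximum $j^*$ and has no spurious valleys.
\end{theorem}

\begin{proof}
All states lie in $\mathcal S=\operatorname{span}\{\Pi_j\psi\}$, so we work in this space. On it $H$ has simple spectrum.

\emph{Step 1: every vector in the unit ball of $\mathcal S$ is an endpoint.}
Let $m=4r$ and $u_s=U^s\psi$, which has period $m$ in $s$. In the variables $y_s=U^sz_{K-s}$, the recursion defining $\cC(U,\dots,U)$ reads $y_s-y_{s+1}\in\C u_s$. A \emph{sweep} subtracts multiples of $u_0,\dots,u_{m-1}$ in this order, without leaving the unit ball. It suffices to bring any $y$ in the ball to zero in $\lceil2\pi/\gamma\rceil$ sweeps.

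By orthogonality of characters,
\[
\Gamma:=\frac1m\sum_{s=0}^{m-1}u_su_s^\dagger=\sum_j(\Pi_j\psi)(\Pi_j\psi)^\dagger\succeq\gamma^2I .
\]
Hence $\chi:=\max_s|\ip{u_s}{y}|\ge\gamma\|y\|$. Also $y=\sum_s\delta_su_s$ with $\delta_s=\ip{u_s}{\Gamma^{-1}y}/m$, and the Cauchy--Schwarz inequality gives $\sum_s|\delta_s|\le\|y\|/\gamma$.

Write $\|y\|=\cos\omega$ with $0\le\omega<\pi/2$. If $\chi\ge\sin\omega$, subtract the projection of $y$ onto a vector $u_s$ that attains $\chi$. This lowers $\|y\|^2$ by $\chi^2\ge\gamma\cos\omega\sin\omega$. If $\chi<\sin\omega$, subtract $t\delta_su_s$ for $s=0,\dots,m-1$, where $t=\min\{1,\gamma\sin\omega/(3\|y\|)\}$. The moduli of these coefficients sum to at most $\frac13\sin\omega$. So every intermediate vector has squared norm at most
\[
\cos^2\omega+\tfrac23\sin^2\omega+\tfrac19\sin^2\omega\le1 .
\]
In both cases the sweep reaches zero or lowers $\|y\|$ by at least $\frac\gamma3\sin\omega$.

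Use a projection in the first sweep. From then on $\sin\omega\ge\gamma$, so
\[
\cos\bigl(\omega+\tfrac\gamma4\bigr)\ge\cos\omega-\tfrac\gamma4\sin\omega-\tfrac{\gamma^2}{32}\ge\cos\omega-\tfrac\gamma3\sin\omega .
\]
After $k$ sweeps we thus have $y=0$ or $\omega\ge k\gamma/4$. With Lemma~\ref{lem:relax}, this completes Step 1.

\emph{Step 2: the superlevel sets.}
Let $\Omega$ be a component of $\{E>\rho\}$. By Step 1, the output $x_n$ given by Lemma~\ref{lem:valley} satisfies $\ip{Ax_n}{x_n}=\|Ax_n\|$, so it is an eigenvector of $A$. Taking $A=H$ shows that $j=\max_\Omega E$ is an eigenvalue of $H$ on $\mathcal S$.

Suppose that $j<j^*$, and let $e$ and $e^*$ be the corresponding unit eigenvectors. Let $V$ rotate their plane so that $Ve=\cos t\,e+\sin t\,e^*$, and put $A=VHV^\dagger$. For small $t>0$, the hypothesis of Lemma~\ref{lem:valley} still holds for $\Omega$, and $\|A-H\|<1$. The lemma gives a point of $\Omega$ whose output is an eigenvector of $A$ with eigenvalue $\max_\Omega\ip{x_n}{Ax_n}$. This eigenvalue is an integer at distance less than one from $j$, so it equals $j$. The output is then $Ve$ up to a phase. At that point $E=j\cos^2t+j^*\sin^2t>j$, a contradiction.
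\end{proof}

\textbf{Example.}
For a cost function on $N$ items with values in $\{0,\dots,r\}$ and the uniform initial state, we can take $\gamma=N^{-1/2}$. The circuit is then a Grover-mixer QAOA circuit with $36r\lceil2\pi\sqrt N\rceil$ layers, cost angles $\pm\pi/(2r)$, and one mixer angle in nine fixed at $\pi$. At least $(\sqrt N-1)/2$ layers are needed to reach a unique optimum exactly \cite[Theorem~1.2]{bakalov}. If $H=\sum_jH_j$ is a sum of $r$ marking projectors, then $E/r$ is the average objective $f_{\rm avg}$ of \cite{li}. When the marked sets intersect, every component of every nonempty set $\{f_{\rm avg}>\rho\}$ contains a circuit with $f_{\rm avg}=1$.

\section{Conclusion}\label{sec:conclusion}

After padding by a factor of nine, the choice of diffusion angles in a Grover-compatible circuit is governed by a convex program. Second-order conditions on nine consecutive angles give the signs of its Lagrange multipliers, and these local certificates add up to a global one. This extends the passage from stationarity to global optimality beyond the Grover plane, at every depth and in every dimension.

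The results have a definite scope. They concern the padded circuit with fixed oracle gates, and make no claim about the landscape of the unpadded circuit or about optimizing the oracle angles. The optimal angles depend on the instance. Our depth bounds do not include the cost of finding them, and the exponent in Theorem~\ref{thm:rate} is absolute but not explicit, so we do not claim an end-to-end search speedup that includes training. For the average objective we prove the absence of spurious valleys, but no iteration bound.

\end{document}
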